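# The alternated inertial projection and contraction algorithm on monotone inclusions without solutions: sharp rates and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin proved that an alternated inertial projection and contraction algorithm converges weakly to a zero of $A+B$, where $A$ is monotone and $L$-Lipschitz continuous and $B$ is maximally monotone, provided that a zero exists. We study how much survives without this assumption. Let $v$ be the element of least norm in the closure of the range of $A+B$. The iterates $u_n$, divided by the accumulated step length, always converge strongly to $-v$. If $v$ is nonzero and attained, the averaged residual approximates $v$ with asymptotic error $O(\min\{1,\bar\zeta L\}^2\|v\|/\sqrt n)$, where $\bar\zeta$ is the a priori bound on the step sizes. For every admissible choice of parameters and every $L$, we construct a variational inequality on a hyperplane of $\mathbb R^5$ that attains this order. In this example the residuals stay away from $v$, and $u_n/n$ has no limit. Thus Pazy's limit, the Baillon–Bruck–Reich limit and the $O(1/n)$ rate known for nonexpansive iterations all fail for this algorithm. The last two also fail for Tseng's method, however small its constant step size.

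**AMS subject classifications:** Primary 47H05, 47J25, 65K15; secondary 90C33.

**Keywords and phrases:** Inclusion problems, alternated inertia, projection and contraction method, Tseng's method, infeasibility detection, lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $B:\mathcal H\to2^{\mathcal H}$ be maximally monotone. We consider the *monotone inclusion problem*

$$\text{find } x^*\in\mathcal H \text{ with } 0\in Tx^*,\qquad T:=A+B, \tag{1}$$

and write $\Omega$ for its solution set.

Two standard methods for (1) are the forward-backward-forward method of Tseng [2] and the projection and contraction method of He [3], which was applied to inclusions in [4]. Tan and Qin [1] combined the latter with the alternated inertia of Mu and Peng [5], a relaxation and a self-adaptive step size. They proved weak convergence when $\Omega\ne\emptyset$. This assumption is often unknown in advance, and it fails when (1) is the optimality system of a program with inconsistent constraints.

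For a nonexpansive map $R$, the inconsistent case is well understood. Let $v_R$ be the element of least norm in $\overline{\operatorname{ran}}(I-R)$. Then:

- (P1) $R^nx/n\to-v_R$ (Pazy [6]);
- (P2) $R^nx-R^{n+1}x\to v_R$ if $R$ is averaged (Baillon, Bruck and Reich [7]);
- (P3) the error in (P1) is $O(1/n)$ if $v_R\in\operatorname{ran}(I-R)$ (Applegate et al. [8], Park and Ryu [9]).

These facts underlie infeasibility detection in first-order solvers [8, 10]. Related results cover the forward-backward method [11] and graph splitting methods [12]. However, the methods of [1, 2, 3] are not in general iterations of nonexpansive maps. The closest result that we know for methods of their type is that of Solodov and Svaiter [13], whose hybrid projection method generates an unbounded sequence when there is no solution.

We therefore ask how far the convergence theorem of [1] extends to unsolvable problems. A weighted form of (P1) always holds. In contrast, the direct analogues of (P1), (P2) and (P3) all fail in a single five-dimensional example, for every admissible choice of parameters. When the least residual is nonzero and attained, our upper and lower bounds agree in their dependence on both $n$ and the Lipschitz constant. To our knowledge, these bounds are also new for Tseng's method.

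Section 2 collects the tools. Section 3 recalls the algorithm and proves the limit theorem and the upper bounds. Section 4 gives the example and the lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $\operatorname{gra}T$ and $\operatorname{ran}T$ for the graph and the range of $T$. The normal cone of a closed convex set $C$ is $N_C$, and the projection onto $C$ is $P_C$.

**Lemma 2.1** ([14]). *The operator $T$ in (1) is maximally monotone, and $\overline{\operatorname{ran}}\,T$ is convex.*

**Definition 2.1.** The *least residual* of (1) is $v:=P_{\overline{\operatorname{ran}}\,T}(0)$. It is *attained* if $v\in\operatorname{ran}T$.

The projection inequality gives

$$\langle w-v,v\rangle\ge0,\qquad \|w-v\|^2\le\|w\|^2-\|v\|^2,\qquad\forall w\in\overline{\operatorname{ran}}\,T. \tag{2}$$

Hence a nonzero $v$ separates $0$ from $\operatorname{ran}T$ and certifies that $\Omega=\emptyset$.

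**Lemma 2.2.** *Let $U\subset\mathcal H$ and $\ell>0$, and let $G:U\to\mathcal H$ satisfy*
$$\|GX-GX'\|^2\le\ell\langle GX-GX',X-X'\rangle,\qquad\forall X,X'\in U.$$
*Then $G$ has an extension to $\mathcal H$ satisfying the same inequality. This extension is monotone and $\ell$-Lipschitz continuous.*

*Proof.* The inequality says that $I-2G/\ell$ is nonexpansive. By the Kirszbraun–Valentine theorem [15], a nonexpansive map $U\to\mathcal H$ has a nonexpansive extension to $\mathcal H$. □

## 3. Main results

We drop the solvability condition (C1) of [1] and assume the other two conditions throughout:

- (C2) $A$ is monotone and $L$-Lipschitz continuous with $L>0$, and $B$ is maximally monotone;
- (C3) $\zeta_1>0$, $\chi\in(0,1]$, $\psi\in(0,1)$, $\alpha\in(0,2)$, $0\le\nu<\frac2{\alpha\chi}-1$, $\xi_n\ge1$, $\tau_n\ge0$, and $\sum_n(\xi_n-1+\tau_n)<\infty$.

**Algorithm 3.1** (Tan and Qin [1]). Choose $u_0,u_1\in\mathcal H$ and repeat the following steps for $n=1,2,\dots$.

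*Step 1.* Put $s_n=u_n$ for even $n$, and $s_n=u_n+\nu(u_n-u_{n-1})$ for odd $n$.

*Step 2.* Compute $p_n=(I+\zeta_nB)^{-1}(s_n-\zeta_nAs_n)$ and
$$d_n=s_n-p_n,\qquad a_n=As_n-Ap_n,\qquad r_n=d_n-\zeta_na_n.$$
Stop if $r_n=0$.

*Step 3.* Put $u_{n+1}=s_n-\alpha\chi\delta_nr_n$, where $\delta_n=\langle d_n,r_n\rangle/\|r_n\|^2$.

*Step 4.* Put $\zeta_{n+1}=\min\{\psi\|d_n\|/\|a_n\|,\ \xi_n\zeta_n+\tau_n\}$, reading the first entry as $+\infty$ if $a_n=0$.

The *residual* $w_n:=r_n/\zeta_n$ belongs to $Tp_n$. Thus the algorithm can stop only at a solution, and we assume that it does not stop.

Let $\gamma:=\alpha\chi$ and $\lambda:=(1+\nu)\gamma<2$. Put $\lambda_n=\gamma$ for odd $n$ and $\lambda_n=\lambda$ for even $n$. Alternated inertia amounts to alternating relaxation (cf. [16]): Steps 1 and 3 give

$$s_{n+1}=s_n-h_nw_n,\qquad h_n:=\lambda_n\delta_n\zeta_n,\qquad u_{n+1}\in[s_n,s_{n+1}]. \tag{3}$$

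The accumulated step length and the *averaged residual* are
$$\sigma_n:=\sum_{j<n}h_j,\qquad \bar w_n:=\frac1{\sigma_n}\sum_{j<n}h_jw_j=\frac{s_1-s_n}{\sigma_n}.$$
Lemma 3.1 below shows that $\sigma_n$ is positive and of order $n$ for large $n$. Finally, put $\bar\zeta_1=\zeta_1$ and $\bar\zeta_{n+1}=\xi_n\bar\zeta_n+\tau_n$. By (C3), this sequence is nondecreasing and has a finite limit $\bar\zeta$.

**Remark 3.1.** Multiplying $A$ and $B$ by $\bar\zeta$, and dividing $\zeta_1$ and $\tau_n$ by $\bar\zeta$, leaves the iterates unchanged. It multiplies $L$, $v$, $w_n$ and $\bar w_n$ by $\bar\zeta$. We may therefore normalize $\bar\zeta=1$ in proofs.

**Lemma 3.1.** (i) *The step sizes converge to some $\zeta>0$. If $\bar\zeta L\le\psi$, then $\zeta_n=\bar\zeta_n$ and $|\delta_n-1|\le\bar\zeta L/(1-\bar\zeta L)$ for all $n$.*

(ii) *There are $M\ge1$, depending only on $\psi,\gamma,\nu$, and an index $N$ such that, for $n\ge N$,*

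$$\frac\zeta M\le h_n\le M\zeta,\qquad\|d_n\|\le M\zeta\|w_n\|,\qquad2\langle d_n,w_n\rangle-h_n\|w_n\|^2\ge\frac\zeta M\|w_n\|^2. \tag{4}$$

*Consequently, for $n\ge N$ and every $z\in\mathcal H$,*

$$\|s_{n+1}-z\|^2\le\|s_n-z\|^2-2h_n\langle w_n,p_n-z\rangle-\frac\zeta Mh_n\|w_n\|^2. \tag{5}$$

*Proof.* Induction gives $\min\{\zeta_1,\psi/L\}\le\zeta_n\le\bar\zeta_n$. The positive increments of $\zeta_n$ are summable, so $\zeta_n$ has a positive limit. If $\bar\zeta L\le\psi$, the first entry in Step 4 is at least $\bar\zeta$, and hence $\zeta_n=\bar\zeta_n$. The bound on $\delta_n$ follows from $\|a_n\|\le L\|d_n\|\le\bar\zeta L(\|w_n\|+\|a_n\|)$ and

$$\delta_n=1+\frac{\langle a_n,w_n\rangle}{\|w_n\|^2}. \tag{6}$$

For (ii), let $\psi'=(1+\psi)/2$. By Step 4 and (i), all large $n$ satisfy $\zeta/2\le\zeta_n\le2\zeta$ and $\|d_n-r_n\|\le\psi'\|d_n\|$. The latter inequality yields $\|d_n\|\le\|r_n\|/(1-\psi')$ and $1/2\le\delta_n\le1/(1-\psi')$. Moreover,
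$$2\langle d_n,w_n\rangle-h_n\|w_n\|^2=(2-\lambda_n)\delta_n\zeta_n\|w_n\|^2.$$
This proves (4). Expanding the square in (3) gives (5). □

The next lemma shows that an attained least residual forces $A$ to be affine along a ray, and controls $A$ along parallel lines.

**Lemma 3.2.** *Suppose that $0\ne v\in Tz$.*

(i) *There is $k\perp v$ with $\|k\|\le L\|v\|$, independent of $z$, such that $A(z-tv)=Az-tk$ for all $t\ge0$.*

(ii) *Suppose that $z=0$, and put*
$$Sx:=\frac{\langle v,x\rangle k-\langle k,x\rangle v}{\|v\|^2},\qquad Fx:=Ax-A0-Sx.$$
*Then $S$ is skew, $Sv=k$ and $\|S\|\le L$. The map $F$ is monotone and $2L$-Lipschitz continuous, and $F(-tv)=0$ for $t\ge0$. For $(p,w)\in\operatorname{gra}T$, $x\in\mathcal H$ and $t,t'>0$,*

$$0\le\langle Fp,p+tv\rangle\le\langle w-v,p+tv\rangle, \tag{7}$$

$$\|Fx-F(x-t'v)\|^2\le\frac{8Lt'}t\langle Fx,x+tv\rangle. \tag{8}$$

*Proof.* (i) By monotonicity and (2), $\langle w-v,p-z+tv\rangle\ge0$ for all $(p,w)\in\operatorname{gra}T$ and $t\ge0$. Maximality gives $v\in T(z-tv)$. Write $A_t=A(z-tv)$, so that $v-A_t\in B(z-tv)$. Since both $A$ and $B$ are monotone, $\langle A_t-A_{t'},v\rangle=0$ for all $t,t'\ge0$.

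Fix $t\ge0$ and $u\in\mathcal H$. For $\varepsilon>0$ write $A(z-tv+\varepsilon u)=A_t+\varepsilon b_\varepsilon$, where $\|b_\varepsilon\|\le L\|u\|$. Monotonicity between $z-tv+\varepsilon u$ and $z-t'v$ gives
$$\langle A_t-A_{t'},u\rangle+\varepsilon\langle b_\varepsilon,u\rangle+(t'-t)\langle b_\varepsilon,v\rangle\ge0.$$
Let $\varepsilon\to0$ along a sequence on which $\langle b_\varepsilon,v\rangle$ converges. We find that $t\mapsto\langle A_t,u\rangle$ has a supergradient at every point, so it is concave. The same holds for $-u$, and hence $t\mapsto A_t$ is affine. Its slope $-k$ is orthogonal to $v$. Lipschitz continuity gives both $\|k\|\le L\|v\|$ and the independence of $z$.

(ii) The properties of $S$ and $F$ follow from (i). The first inequality in (7) is the monotonicity of $F$ between $p$ and $-tv$, and the second is that of $B$ between the same points.

Put $\phi(x)=\langle Fx,v\rangle$. For every $x$ we have $\langle Fx,x+tv\rangle\ge0$ for all $t\ge0$. Taking $t\to\infty$ and $t=0$, we get $\phi(x)\ge0$ and $\langle Fx,x\rangle\ge0$. Therefore $t\phi(x)\le\langle Fx,x+tv\rangle$.

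Let $D=F(x-t'v)-Fx$. Monotonicity between $x-t'v+u$ and $x$ gives
$$\langle D,u\rangle+2L\|u\|^2\ge t'\big(\phi(x-t'v+u)-\phi(x)\big)\ge-t'\phi(x).$$
The choice $u=-D/(4L)$ yields $\|D\|^2\le8Lt'\phi(x)$, and (8) follows. □

We can now describe the iterates without assuming solvability. The proof of (i) below adapts Pazy's argument [6]. The unboundedness in (ii) is analogous to the result of [13], and directions of escape for nonexpansive maps are studied in [17].

**Theorem 3.1** (Asymptotic behavior). *Let $\{u_n\}$ be generated by Algorithm 3.1 under (C2) and (C3).*

(i) *$\bar w_n\to v$ and $u_n/\sigma_n\to-v$ strongly.*

(ii) *If $\Omega=\emptyset$, then $\{u_n\}$ is unbounded. If in addition $v\ne0$ or $\dim\mathcal H<\infty$, then $\|u_n\|\to\infty$.*

*Proof.* (i) Let $(z,y)\in\operatorname{gra}T$ and $D_n=\|s_n-z\|$. Monotonicity gives $\langle w_n,p_n-z\rangle\ge-\|y\|(D_n+\|d_n\|)$. By (4) and (5),
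$$D_{n+1}^2\le D_n^2+2h_n\|y\|D_n+h_nM^3\zeta\|y\|^2,\qquad n\ge N.$$
For each $\varepsilon>0$, induction now yields
$$D_n\le\max\Big\{D_N,\frac{M^3\zeta\|y\|^2}{2\varepsilon}\Big\}+(\|y\|+\varepsilon)(\sigma_n-\sigma_N).$$
Since $y\in\operatorname{ran}T$ and $\varepsilon$ are arbitrary, $\limsup\|s_n\|/\sigma_n\le\|v\|$. The vector $(s_N-s_n)/(\sigma_n-\sigma_N)$ is a convex combination of residuals, so it lies in $\overline{\operatorname{ran}}\,T$. By (2), it converges to $v$. Together with (3), this proves (i).

(ii) Suppose that $\{s_n\}$ is bounded. Then so are $\{w_n\}$ and $\{p_n\}$. Let $p$ be a weak cluster point of the averages of $p_N,\dots,p_n$ with weights $h_j$. Summing (5) and using monotonicity, we obtain $\langle y,z-p\rangle\ge0$ for all $(z,y)\in\operatorname{gra}T$. Hence $p\in\Omega$, a contradiction. So $\{s_n\}$ is unbounded, and by Step 1 so is $\{u_n\}$. The case $v\ne0$ follows from (i).

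Let $\dim\mathcal H<\infty$. Choose indices $m\to\infty$ such that
$$\|s_{m+1}\|\ge\|s_m\|,\qquad\|s_{m+1}\|\to\infty,\qquad s_{m+1}/\|s_{m+1}\|\to e.$$
Inequality (5) with $z=0$ gives $\langle w_m,p_m\rangle\le-\frac\zeta{2M}\|w_m\|^2$. For every $(z,y)\in\operatorname{gra}T$, monotonicity and Young's inequality then give

$$\langle y,p_m\rangle+\frac\zeta{4M}\|w_m\|^2\le\langle y,z\rangle+\frac M\zeta\|z\|^2. \tag{9}$$

Since $\|p_m-s_{m+1}\|\le2M\zeta\|w_m\|$, one fixed pair in (9) shows that $\|w_m\|^2=O(\|s_{m+1}\|)$. Hence $p_m/\|s_{m+1}\|\to e$. Dividing (9) by $\|s_{m+1}\|$, we get $\langle y,e\rangle\le0$ for all $y\in\operatorname{ran}T$. Thus $\langle s_n,e\rangle$ is eventually nondecreasing, and it is unbounded above. By (3), $\langle u_n,e\rangle\to\infty$. □

To measure how well the algorithm finds the certificate $v$, put
$$E_1:=\limsup_{n\to\infty}\sqrt n\,\|\bar w_n-v\|,\qquad E_2:=\limsup_{n\to\infty}\Big(\frac1n\sum_{j\le n}\|w_j-v\|^2\Big)^{1/2}.$$

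**Theorem 3.2** (Upper bounds). *Assume (C2) and (C3). Let $v$ be nonzero and attained, and let $k$ be as in Lemma 3.2. There are $K,\theta_0>0$, depending only on $\psi,\gamma,\nu$, with the following properties.*

(i) *$\max\{E_1,E_2\}\le K\min\{1,\bar\zeta L\}^2\|v\|$.*

(ii) *If $\bar\zeta L\le\theta_0$, then $\max\{E_1,E_2\}\le K\bar\zeta^2L\|k\|$. If moreover $k=0$, then $\|\bar w_n-v\|=O(1/n)$ and $\sum_n\|w_n-v\|^2<\infty$.*

*Proof.* Translate so that $v\in T0$. Put $g_n=w_n-v$ and $e_n=s_n+\sigma_nv$. Then
$$e_{n+1}=e_n-h_ng_n,\qquad\bar w_n-v=(s_1-e_n)/\sigma_n.$$
All estimates below are for large $n$.

*A bound for arbitrary step sizes.* By (7) with $t=\sigma_n$, we have $\langle g_n,e_n\rangle\ge\langle g_n,d_n\rangle$. By (2), $\|g_n\|\le\|w_n\|$. Hence (4) gives
$$2\langle g_n,d_n\rangle-h_n\|g_n\|^2\ge\frac\zeta M\|w_n\|^2-2M\zeta\|v\|\|w_n\|\ge\frac\zeta{2M}\|g_n\|^2-2M^3\zeta\|v\|^2.$$
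Therefore
$$\|e_{n+1}\|^2+\frac\zeta{2M}h_n\|g_n\|^2\le\|e_n\|^2+2M^3\zeta h_n\|v\|^2.$$
Summing, we obtain

$$\|e_n\|^2=O(n),\qquad\max\{E_1,E_2\}\le2M^3\|v\|. \tag{10}$$

Since $\|k\|\le L\|v\|$, assertion (i) follows from (10) and (ii) after enlarging $K$.

*The variation of $A$ for small step sizes.* Let $c_0=(2-\lambda)/4$. Choose $0<\theta_0\le\min\{\psi,1/8\}$ such that
$$2-22\theta_0-\frac\lambda{1-\theta_0}\ge2c_0.$$
Normalize $\bar\zeta=1$, which multiplies $k$ by $\bar\zeta^2$. Then $L\le\theta_0$, $\zeta_n\uparrow1$ and $h_n\le\lambda/(1-L)$. Define
$$f_n=d_n-\zeta_nv=\zeta_n(g_n+a_n),\qquad q_n=e_n-f_n=p_n+(\sigma_n+\zeta_n)v,$$
and $b_n=Fs_n-F(s_n-\zeta_nv)$. Since $s_n-\zeta_nv=p_n+f_n$ and $Sd_n=\zeta_nk+Sf_n$,

$$\|Fs_n-Fp_n\|\le\|b_n\|+2L\|f_n\|,\qquad\|a_n-\zeta_nk\|\le\|b_n\|+3L\|f_n\|. \tag{11}$$

Lemma 3.2 gives $\|Fp_n\|\le2L\|q_n\|$ and $0\le\langle Fp_n,q_n\rangle\le\langle g_n,q_n\rangle$. Hence
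$$\begin{aligned}\langle Fs_n,e_n\rangle&=\langle Fs_n-Fp_n,e_n\rangle+\langle Fp_n,q_n\rangle+\langle Fp_n,f_n\rangle\\&\le(\|b_n\|+\|f_n\|+\|g_n\|)(\|e_n\|+\|f_n\|).\end{aligned}$$
By (8), $\|b_n\|^2\le8L\langle Fs_n,e_n\rangle/\sigma_n$. The arithmetic–geometric mean inequality now gives
$$\|b_n\|\le\frac L2(\|b_n\|+\|f_n\|+\|g_n\|)+\frac4{\sigma_n}(\|e_n\|+\|f_n\|).$$
Once $\sigma_n\ge16/L$, this implies $\|b_n\|\le L(\|f_n\|+\|g_n\|)+6\|e_n\|/\sigma_n$. Insert this into (11), and use $\|f_n\|\le\|g_n\|+\|k\|+\|a_n-\zeta_nk\|$ and $4L\le1/2$. We arrive at

$$\|a_n-\zeta_nk\|\le10L\|g_n\|+8L\|k\|+\frac{12\|e_n\|}{\sigma_n}. \tag{12}$$

*The refined bound.* Put $R_n=9L\|k\|+12\|e_n\|/\sigma_n$. For large $n$ we have $1-\zeta_n\le1-\zeta_n^2\le L$. From $\langle g_n,q_n\rangle\ge0$ and (12),
$$\begin{aligned}\langle g_n,e_n-k\rangle&\ge\zeta_n\|g_n\|^2+\zeta_n\langle g_n,a_n-\zeta_nk\rangle-(1-\zeta_n^2)\langle g_n,k\rangle\\&\ge(1-11L)\|g_n\|^2-R_n\|g_n\|.\end{aligned}$$
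The choice of $\theta_0$ and Young's inequality give

$$\|e_{n+1}-k\|^2+c_0h_n\|g_n\|^2\le\|e_n-k\|^2+\frac{h_nR_n^2}{c_0}. \tag{13}$$

By (10), $R_n\to9L\|k\|$. Summing (13) and using (4), we get $\max\{E_1,E_2\}\le KL\|k\|$.

If $k=0$, then $R_n^2=O(1/n)$ by (10), so (13) gives $\|e_n\|^2=O(\log n)$. Hence $\sum R_n^2<\infty$. A second use of (13) shows that $\{e_n\}$ is bounded and $\sum\|g_n\|^2<\infty$. □

**Remark 3.2.** If $B=0$, then $A(z-tv)=v$ and so $k=0$. If $A$ is cocoercive, for instance the gradient of a convex function, then $\langle k,v\rangle=0$ also forces $k=0$. In these cases the analogues of (P2) and (P3) hold whenever $v\neq0$ is attained and $\bar\zeta L\le\theta_0$.

## 4. A worst-case example

We now show that Theorem 3.2(i) is sharp. In the example, an inconsistent constraint makes a multiplier $\mu$ drift. The drift keeps $s_n$ away from the feasible hyperplane, which contains $p_n$. The operator rotates a planar variable $x$ at $p_n$ but not at $s_n$, so the algorithm performs an explicit Euler step for a rotation and gains energy. This gain allows a further variable $y$ to grow like $\sqrt n$ even though $v$ is attained.

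**Example 4.1.** Fix parameters satisfying (C3), normalized so that $\bar\zeta=1$. Throughout this section, $\omega>0$ is sufficiently small in terms of these parameters. Constants in $O(\cdot)$ and $\asymp$ depend only on the parameters.

**Constants.** Put
$$\rho=\frac{\zeta_1^2\omega}{40},\qquad\beta=\frac{\gamma\zeta_1\omega^2}4,\qquad\epsilon=\frac{\beta\rho^2}{32},\qquad\kappa=\sqrt{\omega\epsilon}.$$
Then $4\beta\le\omega$, $\epsilon\le\omega\rho^2$ and $\kappa\le\omega\rho$. Moreover, $\epsilon\asymp\omega^4$ and $\kappa\asymp\omega^{5/2}$.

**The nonlinear part.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\Pi$ be the projection onto the disc $\{|x|\le\rho\}$, and put $g(x)=\beta x+\omega(x-\Pi x)$. In $\mathbb R\times\mathbb C\times\mathbb R$ consider
$$U_0=\{0\}\times\{\rho/4\le|x|\le4\rho\}\times[\rho,\infty),\qquad U_1=[20\rho,\infty)\times\{|x|\le4\rho\}\times[\rho,\infty).$$
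Define $G(0)=0$ and
$$G(\eta,x,y)=\begin{cases}(0,\ g(x),\ -\epsilon/y)&\text{on }U_0,\\(\omega\eta+\kappa\sin\log y,\ (1-i)\omega x,\ -\epsilon/y)&\text{on }U_1.\end{cases}$$
Lemma 4.1 below allows us to extend $G$ to the whole space by Lemma 2.2 with $\ell=6\omega$.

**The problem.** On $\mathcal H=\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R=\mathbb R^5$, let
$$A(\mu,\eta,x,y)=(1-\omega\eta,\ \omega\mu,\ i\omega x,\ 0)+(0,\ G(\eta,x,y)),\qquad B=N_C,\qquad C=\{\eta=0\}.$$
The first summand is a constant plus a skew map of norm $\omega$. Hence $A$ is monotone and $7\omega$-Lipschitz continuous. Every element of $\operatorname{ran}T$ has first coordinate $1$, and $(1,0,0,0)\in T0$. Thus $v=(1,0,0,0)$, and $v$ is attained.

**Starting points.** Take $u_0=u_1=(0,\zeta_1^2\omega,\rho,\rho)$.

**Lemma 4.1.** *On $U_0\cup U_1\cup\{0\}$, the map $G$ satisfies the inequality of Lemma 2.2 with $\ell=6\omega$.*

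*Proof.* Let $\Delta$ denote the difference between two points $X,X'$, and put $J=\langle\Delta G,\Delta X\rangle$. Since $I-\Pi$ is firmly nonexpansive and $\beta\le\omega$,

$$|\Delta g|^2\le2\omega\langle\Delta g,\Delta x\rangle. \tag{14}$$

For $y,y'\ge\rho$, the last coordinate contributes $Y:=\epsilon(\Delta y)^2/(yy')$ to $J$. Using $\epsilon\le\omega\rho^2$ and $(\log t)^2\le(t-1)^2/t$, we get

$$\big(\Delta(\epsilon/y)\big)^2\le\omega Y,\qquad\big(\kappa\,\Delta\sin\log y\big)^2\le\omega Y. \tag{15}$$

*Case 1: $X,X'\in U_0$.* Inequalities (14) and (15) give $\|\Delta G\|^2\le2\omega J$.

*Case 2: $X,X'\in U_1$.* By (15) and Young's inequality,
$$J\ge\tfrac12\omega(\Delta\eta)^2+\omega|\Delta x|^2+\tfrac12Y,$$
while
$$\|\Delta G\|^2\le2\omega^2(\Delta\eta)^2+2\omega^2|\Delta x|^2+3\omega Y\le6\omega J.$$

*Case 3: $X\in U_1$ and $X'\in U_0\cup\{0\}$.* Here $\Delta\eta=\eta\ge20\rho$ and $|\Delta x|\le8\rho$. The $x$-component of $\Delta G$ has modulus at most $10\omega\rho$. Its $y$-component has modulus at most $\omega\rho$ and contributes at least $-\epsilon$ to $J$. Hence
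$$J\ge\omega(\eta^2-\rho\eta-81\rho^2)\ge\tfrac12\omega\eta^2,$$
while
$$\|\Delta G\|^2\le\omega^2\big((\eta+\rho)^2+101\rho^2\big)\le2\omega^2\eta^2\le4\omega J.$$

*Case 4: $X\in U_0$ and $X'=0$.* We have $\langle g(x),x\rangle\ge\beta\rho^2/16=2\epsilon$. Therefore
$$J=\langle g(x),x\rangle-\epsilon\ge\tfrac12\langle g(x),x\rangle\ge\epsilon.$$
By (14), $\|\Delta G\|^2\le2\omega\langle g(x),x\rangle+\omega\epsilon\le5\omega J$. □

By Lemma 3.1(i), for small $\omega$ and all $n$,

$$\zeta_n=\bar\zeta_n\uparrow1,\qquad\delta_n=1+O(\omega),\qquad\frac{\gamma\zeta_1}2\le(1-\zeta_n\omega)h_n\le h_n\le2. \tag{16}$$

Write $s_n=(\mu_n,\eta_n,x_n,y_n)$, and put
$$x_n'=(1-\zeta_n\omega)x_n,\qquad y_n'=y_n+\frac{\zeta_n\epsilon}{y_n},$$
$$m_n=1-\zeta_n\omega+\zeta_n^2\omega^2,\qquad\eta_n^*=\frac{\zeta_n^2\omega+\zeta_n\kappa\sin\log y_n}{m_n}.$$

**Lemma 4.2.** *For every $n\ge1$,*

$$|\eta_n-\zeta_n^2\omega|\le\zeta_n^2\omega-20\rho,\qquad\rho/2\le|x_n|\le4\rho,\qquad y_n\ge\rho, \tag{17}$$

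*and*

$$w_n=\Big(1,\ \frac{m_n(\eta_n-\eta_n^*)}{\zeta_n},\ i\omega x_n'+g(x_n'),\ -\frac\epsilon{y_n'}\Big). \tag{18}$$

*Proof.* The starting point satisfies (17). Suppose that (17) holds at $n$. Then $(\eta_n,x_n,y_n)\in U_1$, so
$$As_n=(1-\omega\eta_n,\ \omega\mu_n+\omega\eta_n+\kappa\sin\log y_n,\ \omega x_n,\ -\epsilon/y_n).$$
It follows that $p_n=(\mu_n-\zeta_n(1-\omega\eta_n),0,x_n',y_n')$, with $(0,x_n',y_n')\in U_0$. Substituting into $w_n=d_n/\zeta_n-a_n$ gives (18). In particular, $y_{n+1}>y_n$.

Since $\lambda_n\in\{\gamma,\lambda\}\subset(0,2)$ and $\delta_nm_n=1+O(\omega)$, there is $q<1$, independent of $n$ and of small $\omega$, with $|1-\lambda_n\delta_nm_n|\le q$. By (3) and (18),

$$|\eta_{n+1}-\eta_n^*|\le q|\eta_n-\eta_n^*|. \tag{19}$$

We have $\eta_n^*=\zeta_n^2\omega+O(\omega^2)$ and $\zeta_n^2\omega-20\rho\ge\zeta_1^2\omega/2$. Thus, for small $\omega$,
$$|\eta_{n+1}-\zeta_n^2\omega|\le q(\zeta_n^2\omega-20\rho)+O(\omega^2)\le\zeta_n^2\omega-20\rho.$$
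As $\zeta_{n+1}\ge\zeta_n$, the triangle inequality gives the first part of (17) at $n+1$.

Finally, put $\hat h=(1-\zeta_n\omega)h_n$ and $\hat\beta=\beta+\omega\max\{0,1-\rho/|x_n'|\}$. By (3) and (18),
$$\frac{|x_{n+1}|^2}{|x_n|^2}=(1-\hat h\hat\beta)^2+\hat h^2\omega^2=1+O(\omega).$$
If $|x_n|\le\rho$, then $2\hat\beta=2\beta\le\hat h\omega^2$ by (16), and the ratio is at least $1$. If $|x_n|\ge3\rho$, then $\omega/2\le\hat\beta\le2\omega$, and the ratio is at most $1-\hat h\omega+5\hat h^2\omega^2\le1$. In all cases $|x_{n+1}|/|x_n|\in[1/2,4/3]$. Hence $\rho/2\le|x_{n+1}|\le4\rho$. □

**Theorem 4.1** (Lower bounds). *For every choice of parameters satisfying (C3) there is $c>0$ with the following property. For every $L>0$ there are a monotone $L$-Lipschitz continuous map $A:\mathbb R^5\to\mathbb R^5$, a hyperplane $C$ and starting points $u_0=u_1$ such that, with $B=N_C$, the least residual $v$ is nonzero and attained, and Algorithm 3.1 satisfies:*

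(i) *$\operatorname{dist}(w_n,\mathbb Rv)\ge c\min\{1,\bar\zeta L\}^2\|v\|$ for every $n$, and $\{w_n\}$ has no limit;*

(ii) *for all large $n$, every convex combination $w$ of $w_1,\dots,w_n$, including $\bar w_n$, obeys*
$$\operatorname{dist}(w,\mathbb Rv)\ge\frac{c\min\{1,\bar\zeta L\}^2\|v\|}{\sqrt n};$$

(iii) *$u_n/n$ has no limit.*

*Proof.* Normalize $\bar\zeta=1$. Take Example 4.1 with $\omega=\min\{\omega_0,L/7\}$, where $\omega_0$ is small and depends only on the parameters. Then $\omega\asymp\min\{1,L\}$ and $\|v\|=1$.

(i) Since $g(x_n')$ is a real multiple of $x_n'$, the $x$-component in (18) has modulus at least $\omega|x_n'|\ge\omega\rho/4\asymp\omega^2$. By Theorem 3.1(i), the only possible limit of $\{w_n\}$ is $v$, and this is excluded.

(ii) We have $y_{n+1}=y_n+h_n\epsilon/y_n'$ and $y_n\le y_n'\le2y_n$. Hence

$$h_n\epsilon\le y_{n+1}^2-y_n^2\le3h_n\epsilon. \tag{20}$$

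By (16), $y_n^2\le7\epsilon n$ for large $n$. For such $n$ and all $j\le n$, the last coordinate of $w_j$ is at most
$$-\frac{\epsilon}{2y_n}\le-\sqrt{\frac{\epsilon}{28n}}.$$
The same holds for every convex combination, and $\sqrt\epsilon\asymp\omega^2$.

(iii) By Theorem 3.1(i), it suffices to show that $\sigma_n/n$ has no limit. Here $o(1)$ refers to $n\to\infty$ with $\omega$ fixed. By (20), $y_n\to\infty$ and $y_{n+1}/y_n\to1$. Hence $\eta_{n+1}^*-\eta_n^*\to0$, and (19) gives $\eta_n-\eta_n^*\to0$.

Thus the $\eta$- and $y$-components of $w_n$ tend to zero. The sequence $\{a_n\}$ is bounded, and its first coordinate is $-\omega\eta_n$. The $x$-components of $w_n$ and $a_n$ are $O(\omega^2)$. Put $m=1-\omega+\omega^2\le1$ and $\delta^*=1-\omega^2/m$. Then (6) gives
$$\delta_n=1-\omega\eta_n+O(\omega^4)+o(1)=\delta^*-\frac{\omega\kappa}m\sin\log y_n+O(\omega^4)+o(1).$$
Since $\omega\kappa\asymp\omega^{7/2}$, for small $\omega$ and large $n$ we obtain

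$$\pm\sin\log y_n\ge\tfrac12\quad\Longrightarrow\quad\pm(\delta^*-\delta_n)\ge\tfrac14\omega\kappa. \tag{21}$$

For each sign there are infinitely many $n$ with $\pm\sin\log y_n\ge3/4$. Put $\vartheta=\gamma\zeta_1/48$. By (16) and (20), for $n\ge2$ and $n\le j\le(1+\vartheta)n$,
$$y_n^2\ge\frac{\gamma\zeta_1\epsilon n}4,\qquad0\le y_j^2-y_n^2\le6\epsilon\vartheta n.$$
Hence $0\le\log(y_j/y_n)\le1/4$, and (21) applies throughout each of these windows.

If $\sigma_n/n$ converged, the averages of $h_j$ over the windows $[n,(1+\vartheta)n]$ would converge to the same limit. However, $\zeta_j\to1$, and the averages of $\lambda_j$ tend to $(\gamma+\lambda)/2$. By (21), the limit would be at most $\frac{\gamma+\lambda}2(\delta^*-\omega\kappa/4)$ and at least $\frac{\gamma+\lambda}2(\delta^*+\omega\kappa/4)$. This is impossible. □

**Corollary 4.1** (Tseng's method). *Let $0<\zeta L\le\psi<1$, and consider*
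$$p_n=(I+\zeta B)^{-1}(u_n-\zeta Au_n),\qquad u_{n+1}=p_n-\zeta(Ap_n-Au_n).$$
*Theorems 3.1, 3.2 and 4.1(i)–(ii) hold for this method, with $s_n=u_n$, $h_n=\bar\zeta=\zeta$ and $w_n=(u_n-u_{n+1})/\zeta$. In particular, for every such step size, $u_n-u_{n+1}$ can fail to converge.*

*Proof.* The method is (3) with $\zeta_n=\zeta$, $\gamma=\lambda=1$ and $\delta_n$ replaced by $1$. The bounds (4) remain valid, because $\|d_n\|\le\|r_n\|/(1-\psi)$ and
$$2\langle d_n,r_n\rangle-\|r_n\|^2=\|d_n\|^2-\|d_n-r_n\|^2\ge\frac{1-\psi}{1+\psi}\|r_n\|^2.$$
Thus the conclusions of Lemma 3.1 hold. Outside that lemma, the formula for $\delta_n$ was used only in Theorem 4.1(iii). □

**Remark 4.1.** The failure comes from the splitting. Apply Algorithm 3.1 inside the subspace $C$ of Example 4.1 to the operator $P_CA$, with $B=0$. This describes the same variational inequality, but now $k=0$. For small $\omega$, Theorem 3.2(ii) gives $w_n\to v$ and the rate $O(1/n)$.

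## 5. Conclusions

Without the solvability assumption of [1], the averaged residuals of the alternated inertial projection and contraction algorithm still converge to the least residual $v$. When $v$ is nonzero and attained, the worst-case asymptotic error has exact order $\min\{1,\bar\zeta L\}^2\|v\|/\sqrt n$, up to constants depending on the parameters. No admissible choice of inertia, relaxation or step size, and no other convex averaging of the residuals, restores the rate $O(1/n)$ on all such problems. The residuals themselves and the ratios $u_n/n$ need not converge. We have not decided whether $\|u_n\|\to\infty$ when $\Omega=\emptyset$, $v=0$ and $\mathcal H$ is infinite-dimensional. In that case we proved only that the iterates are unbounded.
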